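# On Optimal Divergence Bounds for Entropy Metrics on the Majorization Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorted probability vectors can be compared through the lattice metrics $d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q)$, $\alpha\in[1,\infty)$, or through classical divergences, which depend only on the law of the likelihood ratio. We ask how small $d_\alpha$ can be when this law is prescribed and the dimension is free. Our first result is an exact single-letter formula for pairs with a common support. For $\alpha>1$, the prescribed law is that of the escort distributions. Our second set of results concerns the total variation distance $\tau$ and the Hellinger affinity, and needs no support assumption. We find the infimum of $d_1$ for every feasible pair of values of these two measures. We show that the Bretagnolle–Huber function $-\log(1-\tau^2)$ is the optimal dimension-free lower bound on $d_1$ at every $\tau\in(0,1)$, and we find its counterpart for escorts when $\alpha>1$. Finally, for fixed $\tau$ and $n\to\infty$, the least value of $d_1$ in dimension $n$ exceeds this bound by
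$$(1+o(1))\,\frac{\pi^2\tau^2}{1+\tau^2}\cdot\frac{\log^2\frac{1+\tau}{1-\tau}}{\log^2 n}.$$

## 1. Introduction

Income profiles, species abundances and entanglement spectra are probability vectors whose labels carry no information. They are represented by points of the majorization simplex $\mathcal P_n$, the set of non-increasing probability vectors of length $n$. Majorization makes $\mathcal P_n$ a lattice [1], [2]. Cicalese, Gargano and Vaccaro [3] built a metric $d_1$ from its join and the Shannon entropy. Yadav and Shkel [4] extended this to the Rényi metrics $d_\alpha$; see also [5].

The classical measures are also available on $\mathcal P_n$. Bosyk et al. [6] used both $d_1$ and the fidelity as criteria for approximate entanglement conversion, and found that they generally select different states. Hariharan, Krishnan and Deshpande [7] studied the triangle inequality for $d_\alpha$ and, separately, bounded the total variation distance $\mathrm{TV}$ and the Hellinger affinity $\rho$ on $\mathcal P_n$. They mention relationships between these measures as a topic under investigation.

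One relationship follows from known results. Ho and Verdú [8] proved that $H(p)-H(z)\ge D(z\|p)$ when $z$ majorizes $p$, and gave a Rényi counterpart in [9]. Applying this twice with $z=p\vee q$, and using classical inequalities, gives
$$d_1(p,q)\ \ge\ -2\log\rho(p,q)\ \ge\ -\log\bigl(1-\mathrm{TV}(p,q)^2\bigr).\tag{1}$$
The first inequality is an entropic analogue of Rio's inequality between the Zolotarev and Wasserstein distances. Bołbotowski and Bouchitté [10] proved the sharp form of that inequality in every dimension, using common majorants in the convex order.

These results do not say how much is lost in (1). On the labeled simplex, joint ranges of divergences are well understood [11], [12], and small alphabets are extremal. Here both vectors must be sorted, and the intermediate distribution must be their join. We therefore ask the following question, which to our knowledge has not been considered.

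*If the law of the likelihood ratio is prescribed, and with it every $f$-divergence, how close can two sorted distributions be in the lattice metric?*

Our contributions are as follows.

- *A single-letter formula.* In Section 3 we answer the question for pairs with a common support and every $\alpha\in[1,\infty)$, using escort distributions when $\alpha>1$. For $\alpha=1$ and the law given by a positive pair $(P,Q)$, the infimum over all dimensions is
$$\min\{D(R\|P)+D(R\|Q):\ R\le\max(P,Q)\}.$$
Thus a pointwise cap on the join is the only information missing from the Ho–Verdú argument. The main step is a construction of sorted pairs with interlaced entries that approach this value.
- *Sharp bounds in terms of $\mathrm{TV}$ and $\rho$.* In Section 4 we show that the outer bound in (1) is optimal at every value of $\mathrm{TV}$, and we extend it to escorts for $\alpha>1$. When both $\mathrm{TV}$ and $\rho$ are prescribed, the first bound in (1) is optimal if $\rho^2\ge1-\mathrm{TV}$, and we find the optimal bound in the remaining range. We also determine, with its leading constant, the rate at which the outer bound is approached as $n\to\infty$.

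*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\Delta_n$ is the labeled probability simplex. Powers, maxima, minima and inequalities of vectors are taken coordinatewise. We write $\mathrm{TV}(p,q)=\frac12\sum_i|p_i-q_i|$ and $\rho(p,q)=\sum_i\sqrt{p_iq_i}$. Throughout, $\alpha\in[1,\infty)$. For a nonzero vector $u\ge0$, we put $F(u)=\sum_iu_i^\alpha$ and call $u^{(\alpha)}=u^\alpha/F(u)$ its *escort*. In particular, $p^{(1)}=p$ for a probability vector $p$.

## 2. Preliminaries: Majorization and Rényi Divergence

For $p\in\mathcal P_n$, let $S_p(k)=\sum_{i\le k}p_i$. We write $p\preceq q$ if $S_p\le S_q$. The prefix sums of the join $p\vee q$ form the least concave majorant of $\max(S_p,S_q)$ on $\{0,\dots,n\}$ [2]. The Rényi entropy is $H_\alpha(p)=\frac1{1-\alpha}\log F(p)$ for $\alpha>1$, and $H_1=H$ is the Shannon entropy. The lattice metric is
$$d_\alpha(p,q)=H_\alpha(p)+H_\alpha(q)-2H_\alpha(p\vee q).$$
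It is unchanged when zeros are appended to both vectors.

For $\beta\in(0,1)$, the Rényi divergence is $D_\beta(R\|P)=\frac1{\beta-1}\log\sum_xR_x^\beta P_x^{1-\beta}$, and $D_1=D$ is the Kullback–Leibler divergence. For $\alpha>1$, substitution gives
$$\exp\bigl\{(1-\alpha)D_{1/\alpha}(z^{(\alpha)}\|u^{(\alpha)})\bigr\}=\frac{\langle z,u^{\alpha-1}\rangle^\alpha}{F(z)F(u)^{\alpha-1}}.\tag{2}$$
The divergence in (2) is Sundaresan's relative $\alpha$-entropy [13].

**Definition 2.1 (Splitting).** A pair $P',Q'\in\Delta_n$ *splits* a pair $P,Q\in\Delta_m$ if there are a map $T:[n]\to[m]$ and weights $w_i\ge0$ such that
$$P'_i=w_iP_{T(i)},\qquad Q'_i=w_iQ_{T(i)},\qquad\sum_{i:\,T(i)=x}w_i=1\quad\text{for all }x\in[m].$$

Splitting is transitive and preserves every $f$-divergence. If $P,Q$ are positive and the ratios $P_x/Q_x$ are distinct, the splittings of $(P,Q)$ are exactly the pairs with the same law of the likelihood ratio.

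**Lemma 2.1 (Classical facts [14], [15]).** *For $\beta\in(0,1]$, the divergence $D_\beta$ is nonnegative, is jointly convex, and satisfies the data-processing inequality. For probability vectors $P,Q,R$,*
$$D(R\|P)+D(R\|Q)\ge-2\log\rho(P,Q).\tag{3}$$
*When $\rho(P,Q)>0$, equality holds if and only if $R=\sqrt{PQ}/\rho(P,Q)$. Moreover, $1-\mathrm{TV}\le\rho\le\sqrt{1-\mathrm{TV}^2}$.*

Summation by parts shows that, for $p\preceq z$,
$$\sum_i(z_i-p_i)c_i\ge0\qquad\text{whenever }c_1\ge c_2\ge\cdots.\tag{4}$$
We recall the short proof of the Ho–Verdú inequality in the form that we need.

**Lemma 2.2 (Strengthened Schur-concavity, cf. [8], [9]).** *If $p\preceq z$ in $\mathcal P_n$, then $H_\alpha(p)-H_\alpha(z)\ge D_{1/\alpha}(z^{(\alpha)}\|p^{(\alpha)})$.*

*Proof.* The support of $z$ lies in that of $p$, so we may assume that $p$ is positive. For $\alpha=1$, the two sides differ by $\sum_i(z_i-p_i)\log p_i$, which is nonnegative by (4). For $\alpha>1$, (4) gives $\langle z,p^{\alpha-1}\rangle\ge F(p)$, and the claim follows from (2). ∎

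## 3. The Least Lattice Distance for a Prescribed Likelihood Ratio

**Definition 3.1.** Let $P,Q\in\Delta_m$ be positive. For $R\in\Delta_m$, put $s(R)=D_{1/\alpha}(R\|P)$ and $t(R)=D_{1/\alpha}(R\|Q)$. We call $R$ *admissible* if
$$R\le\max\bigl(e^{(1-\alpha)s(R)}P,\ e^{(1-\alpha)t(R)}Q\bigr),$$
and we define
$$\Lambda_\alpha(P,Q)=\min\{s(R)+t(R):\ R\text{ admissible}\}.$$

The minimum exists because $s,t$ are continuous and $P$ is admissible. For $\alpha=1$, admissibility reads $R\le\max(P,Q)$. The main result of this section is the following.

**Theorem 3.1 (Single-letter formula).** *Let $\alpha\in[1,\infty)$, and let $P,Q\in\Delta_m$ be positive. Then*
$$\inf\bigl\{d_\alpha(p,q):\ n\ge1,\ p,q\in\mathcal P_n,\ (p^{(\alpha)},q^{(\alpha)})\text{ splits }(P,Q)\bigr\}=\Lambda_\alpha(P,Q).$$

The lower bound rests on Lemma 3.1. The upper bound takes three steps. Lemma 3.2 shows that a minimizer satisfies two global balance equations. Lemma 3.3 splits and reorders the letters so that balance holds between neighbors. Lemma 3.4 turns such an arrangement into sorted vectors.

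### 3.1. A pointwise cap on the join

**Lemma 3.1.** *For $p,q\in\mathcal P_n$, we have $p\vee q\le\max(p,q)$.*

*Proof.* Let $j=p\vee q$, fix $i$, and let $k$ be the last index with $j_k=j_i$. We claim that $S_j(k)=\max(S_p(k),S_q(k))$. This is clear if $k=n$. Otherwise $j_k>j_{k+1}$, so a small decrease of $S_j(k)$ preserves concavity, and the claim follows from the minimality of $S_j$. Say $S_j(k)=S_p(k)$. Then
$$j_i=S_j(k)-S_j(k-1)\le S_p(k)-S_p(k-1)=p_k\le p_i.\qquad∎$$

### 3.2. Balanced triples and ladders

**Definition 3.2.** A *triple* consists of positive vectors $u,v,r\in\mathbb R^N$ with $\ell\le r\le h$, where $\ell=\min(u,v)$ and $h=\max(u,v)$. The *inflow* and *outflow* of its $k$-th entry are
$$a_k=(h_k-r_k)h_k^{\alpha-1},\qquad b_k=(r_k-\ell_k)\ell_k^{\alpha-1}.$$
The triple is *balanced* if $\langle r,u^{\alpha-1}\rangle=F(u)$ and $\langle r,v^{\alpha-1}\rangle=F(v)$. It is a *ladder* if

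- (L1) $a_1=b_N=0$, and $b_k=a_{k+1}$ for all $k<N$;
- (L2) $u_k-v_k$ and $u_{k+1}-v_{k+1}$ have opposite signs whenever $b_k>0$.

Put $X_+=\{k:u_k>v_k\}$ and $X_-=\{k:u_k<v_k\}$. Balance is equivalent to
$$\sum_{X_+}a_k=\sum_{X_-}b_k,\qquad\sum_{X_-}a_k=\sum_{X_+}b_k.\tag{5}$$
Hence every ladder is balanced. The *cost* of a balanced triple is $C(u,v,r)=D_{1/\alpha}(r^{(\alpha)}\|u^{(\alpha)})+D_{1/\alpha}(r^{(\alpha)}\|v^{(\alpha)})$. By balance and (2),
$$C(u,v,r)=\begin{cases}\dfrac1{F(r)}\displaystyle\sum_kr_k\log\frac{r_k^2}{u_kv_k},&\alpha=1,\\[3mm]\dfrac1{\alpha-1}\log\dfrac{F(r)^2}{F(u)F(v)},&\alpha>1.\end{cases}\tag{6}$$

**Lemma 3.2 (Minimizers are balanced).** *For positive $P,Q\in\Delta_m$, there is a balanced triple with $u^{(\alpha)}=P$, $v^{(\alpha)}=Q$ and cost $\Lambda_\alpha(P,Q)$.*

*Proof.* See Appendix A. ∎

**Lemma 3.3 (From global to local balance).** *Let $(u,v,r)$ be a balanced triple. For every integer $L\ge1$ there is a ladder $(\tilde u,\tilde v,\tilde r)$ such that $(\tilde u^{(\alpha)},\tilde v^{(\alpha)})$ splits $(u^{(\alpha)},v^{(\alpha)})$. These ladders can be chosen with cost $C(u,v,r)+O(1/L)$.*

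*Proof.* We call the indices of $(u,v,r)$ letters. If one of $X_\pm$ is empty, then so is the other by (5), and the triple is already a ladder. Assume that both are nonempty.

On each of $X_+$ and $X_-$ separately, normalize $a$ and $b$ to probability vectors $\hat a$ and $\hat b$. If a normalizing sum is zero, choose any probability vector. By (5),
$$b_x\hat a_y=\hat b_xa_y\qquad\text{whenever }x,y\text{ lie in different sets among }X_+,X_-.\tag{7}$$
Consider all words $\mathbf x=(x_0,\dots,x_L)$ that alternate between $X_+$ and $X_-$, starting in either set. Put
$$\pi_k(\mathbf x)=\prod_{i<k}\hat b_{x_i}\prod_{i>k}\hat a_{x_i}.$$
From (7) and the normalization, respectively, we get
$$\pi_k(\mathbf x)\,b_{x_k}=\pi_{k+1}(\mathbf x)\,a_{x_{k+1}},\qquad\sum_{\mathbf x:\,x_k=x}\pi_k(\mathbf x)=1\quad(x\in X_+\cup X_-).\tag{8}$$

Let $\vartheta_x=(r_x-\ell_x)/(h_x-\ell_x)$. To position $k$ of the word $\mathbf x$, attach the entry $w^{1/\alpha}(u_{x_k},v_{x_k},r')$, where
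$$(w,r')=\begin{cases}(\vartheta_{x_0}\pi_0(\mathbf x),\ h_{x_0}),&k=0,\\(\pi_k(\mathbf x),\ r_{x_k}),&0<k<L,\\((1-\vartheta_{x_L})\pi_L(\mathbf x),\ \ell_{x_L}),&k=L.\end{cases}$$
Multiplying an entry by $w^{1/\alpha}$ multiplies its flows by $w$. Hence the inflow at position $0$ and the outflow at position $L$ vanish. Every other inflow equals $\pi_k(\mathbf x)a_{x_k}$, and every other outflow equals $\pi_k(\mathbf x)b_{x_k}$. By (8), each word satisfies (L1), and it satisfies (L2) because it alternates.

Concatenate all the words and delete the entries with $w=0$. Deleted entries have zero flows, so (L1) and (L2) persist. Then append the entry $L^{1/\alpha}(u_x,u_x,u_x)$, of weight $L$, for each letter with $u_x=v_x$. The result is a ladder.

By (8), each letter $x\in X_+\cup X_-$ has total weight $\vartheta_x+(L-1)+(1-\vartheta_x)=L$. Thus all letters have total weight exactly $L$, which proves the splitting property. For each letter, the entries in which $r_x$ is replaced by $h_x$ or $\ell_x$ have total weight at most $1$. Every sum in (6) therefore equals $L$ times its original value plus $O(1)$, which proves the claim about the cost. ∎

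**Lemma 3.4 (Realizing a ladder).** *Let $(u,v,r)$ be a ladder of length $N$, and put $\mu_1=1$ and $\mu_{k+1}=\mu_k(h_{k+1}/\ell_k)^\alpha$. For every integer $K\ge1$ there are $p,q\in\mathcal P_n$, with*
$$n\le\Bigl(K+\sum_k\mu_k^{-1}\Bigr)\sum_k\mu_k,$$
*whose escorts split $(u^{(\alpha)},v^{(\alpha)})$, such that $d_\alpha(p,q)\to C(u,v,r)$ as $K\to\infty$. For $\alpha=1$, they satisfy $0\le d_1(p,q)-C(u,v,r)\le N/K$.*

*Proof.* See Appendix B. ∎

We can now prove the theorem.

*Proof of Theorem 3.1.* Lemmas 3.2–3.4 and the transitivity of splitting show that the infimum is at most $\Lambda_\alpha(P,Q)$.

Conversely, suppose that the escorts of $p,q$ split $(P,Q)$ through $T$ and $w$. Let $j=p\vee q$, and let $R$ be the image of $j^{(\alpha)}$ under $T$. Put $s'=H_\alpha(p)-H_\alpha(j)$ and $t'=H_\alpha(q)-H_\alpha(j)$. By Lemma 2.2 and data processing, $s'\ge s(R)$ and $t'\ge t(R)$. Since $e^{(1-\alpha)s'}=F(p)/F(j)$ and $e^{(1-\alpha)t'}=F(q)/F(j)$, Lemma 3.1 gives
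$$j_i^{(\alpha)}\le w_i\max\bigl(e^{(1-\alpha)s'}P_{T(i)},\ e^{(1-\alpha)t'}Q_{T(i)}\bigr).$$
Summing over each fiber of $T$ and using $\alpha\ge1$, we see that $R$ is admissible. Hence $d_\alpha(p,q)=s'+t'\ge\Lambda_\alpha(P,Q)$. ∎

### 3.3. Consequences

A pair with a common support splits its restriction to that support. Theorem 3.1 therefore gives a test for dimension-free inequalities.

**Corollary 3.1.** *Let $\Phi$ be a function of pairs of distributions that is invariant under splitting, such as any function of $f$-divergences. The inequality $d_\alpha(p,q)\ge\Phi(p^{(\alpha)},q^{(\alpha)})$ holds for all $n$ and all $p,q\in\mathcal P_n$ with a common support if and only if $\Phi\le\Lambda_\alpha$ on positive pairs.*

**Corollary 3.2 (The Shannon case).** *For positive $P,Q$, the minimum defining $\Lambda_1(P,Q)$ is attained at*
$$R=\min\bigl(\max(P,Q),\ c\sqrt{PQ}\bigr),$$
*where $c$ is chosen so that $R$ has sum $1$. Moreover, $\Lambda_1(P,Q)=-2\log\rho(P,Q)$ if and only if $\min(P,Q)\le\rho(P,Q)^2\max(P,Q)$.*

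*Proof.* The objective $2\sum_xR_x\log(R_x/\sqrt{P_xQ_x})$ is convex. At the stated $R$, its partial derivatives equal $2\log c+2$ where the cap is inactive, and are at most this value elsewhere. These are the optimality conditions. The second claim is the condition for the equality case of (3) to be admissible. ∎

**Example 1.** Let $P=(\frac12,\frac9{20},\frac1{20})$ and $Q=(\frac12,\frac1{20},\frac9{20})$. For sorted splittings of this pair, (1) gives $d_1\ge2\log\frac54\approx0.446$. Corollary 3.2 gives $R=(\frac12,\frac14,\frac14)$, so the true infimum is $\log\frac53\approx0.511$.

**Remark 1 (Why escorts, and why lower bounds).** Fix $\epsilon\in(0,1)$. Let $p$ and $q$ have first entry $\epsilon$, with the remaining mass spread evenly over $M$ and $M^2$ entries, respectively. Then $q\preceq p$ for large $M$. As $M\to\infty$, we have $d_\alpha(p,q)\to0$ for every $\alpha>1$, while $\mathrm{TV}(p,q)\to1-\epsilon$ and $\rho(p,q)\to\epsilon$. So (1) has no analogue for $\alpha>1$ in terms of $p,q$ themselves. In the opposite direction, $q$ and the point mass have fixed $\mathrm{TV}$ and $\rho$, while their $d_1$-distance tends to infinity.

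## 4. Sharp Bounds in Terms of Total Variation Distance and Hellinger Affinity

In this section we make no assumption on supports. Unless $n$ is specified, infima are over all $n$ and all $p,q\in\mathcal P_n$.

### 4.1. The Bretagnolle–Huber function is optimal

For $\tau\in(0,1)$, let $B_1(\tau)=-\log(1-\tau^2)$. For $\alpha>1$, let
$$B_\alpha(\tau)=\frac{2\alpha}{\alpha-1}\log\frac2{(1+\tau)^{1-1/\alpha}+(1-\tau)^{1-1/\alpha}}.$$

**Theorem 4.1 (Optimal bound given total variation).** *For $\alpha\in[1,\infty)$ and $\tau\in(0,1)$,*
$$\inf\{d_\alpha(p,q):\ \mathrm{TV}(p^{(\alpha)},q^{(\alpha)})=\tau\}=B_\alpha(\tau).$$

*Proof.* Write $d_B(y\|x)=D_{1/\alpha}((y,1-y)\|(x,1-x))$, so that $B_\alpha(\tau)=2d_B(\frac12\|\frac{1+\tau}2)$. Choose an event with probability $x$ under $p^{(\alpha)}$ and $x-\tau$ under $q^{(\alpha)}$. Let $y$ be its probability under $(p\vee q)^{(\alpha)}$. Lemma 2.2, data processing and joint convexity give
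$$d_\alpha(p,q)\ge d_B(y\|x)+d_B(1-y\|1-x+\tau)\ge B_\alpha(\tau).$$

For the reverse inequality, take $P=(\frac{1+\tau}2,\frac{1-\tau}2)$, $Q=(\frac{1-\tau}2,\frac{1+\tau}2)$ and $R=(\frac12,\frac12)$. Then
$$e^{(1-\alpha)s(R)}=\Bigl(\sum_xP_x(R_x/P_x)^{1/\alpha}\Bigr)^\alpha\ge\min_x\frac{R_x}{P_x}=\frac{R_1}{P_1},$$
and symmetrically $e^{(1-\alpha)t(R)}\ge R_2/Q_2$. So $R$ is admissible and $\Lambda_\alpha(P,Q)\le B_\alpha(\tau)$. Theorem 3.1 completes the proof. ∎

**Remark 2.** The Bretagnolle–Huber inequality $D\ge B_1(\mathrm{TV})$ is not optimal for the Kullback–Leibler divergence, since Pinsker's bound $2\,\mathrm{TV}^2$ is about twice as large near zero [15]. By Lemma 2.2, Pinsker's bound also holds for $d_1$ on comparable pairs. On all pairs, Theorem 4.1 shows that the best dimension-free constant in $d_1\ge c\,\mathrm{TV}^2$ is $c=1$.

### 4.2. Prescribing both measures

The supports of two sorted vectors are nested. Equality in $1-\mathrm{TV}\le\rho$ requires the vectors to agree on the smaller support, which forces $p=q$. By Lemma 2.1, the values $\tau=\mathrm{TV}(p,q)$ and $\rho=\rho(p,q)$ of distinct sorted vectors therefore satisfy
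$$0<\tau<1,\qquad1-\tau<\rho\le\sqrt{1-\tau^2}.\tag{9}$$

**Theorem 4.2 (Optimal bound given both measures).** *Every $(\tau,\rho)$ satisfying (9) occurs for some sorted pair, and*
$$\inf\{d_1(p,q):\mathrm{TV}(p,q)=\tau,\ \rho(p,q)=\rho\}=\begin{cases}-2\log\rho,&\rho^2>1-\tau,\\[2mm]\dfrac{2(1-\rho)^2}{2-2\rho-\tau}\log\dfrac{1-\rho}{\tau+\rho-1},&\rho^2\le1-\tau.\end{cases}$$
*The two expressions agree when $\rho^2=1-\tau$.*

*Proof.* *Case $\rho^2>1-\tau$.* The lower bound is (1). Consider $P=(x+\tau,1-x-\tau)$ and $Q=(x,1-x)$. Their affinity is $\sqrt{1-\tau}$ at $x=0$ and $\sqrt{1-\tau^2}$ at $x=\frac{1-\tau}2$, so it equals $\rho$ for some $x\in(0,\frac{1-\tau}2]$. The odds of $R=\sqrt{PQ}/\rho$ are the geometric mean of the odds of $P$ and $Q$, so $R\le\max(P,Q)$. Hence $\Lambda_1(P,Q)=-2\log\rho$, and Theorem 3.1 applies.

*Case $\rho^2\le1-\tau$.* Put $\sigma=\frac{\tau+\rho-1}{1-\rho}\in(0,\rho]$ and $w=\frac{1-\rho}{1-\sigma}\in(0,1]$. The claimed value is $2w\log(1/\sigma)$, and
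$$\rho=1-w+w\sigma,\qquad1-\tau=1-w+w\sigma^2.\tag{10}$$
When $\rho^2=1-\tau$, we have $\sigma=\rho$ and $w=1$, so the two expressions agree.

Let $G(X)=2X^2\log X$, with $G(0)=0$. Let $\Pi(X)=c_2X^2+c_1X+c_0$ interpolate $G$ at $1$, and both $G$ and $G'$ at $1/\sigma$. Since $G'''>0$ on $(0,\infty)$, the interpolation remainder formula shows that $G(X)-\Pi(X)$ has the sign of $(X-1)(X-1/\sigma)^2$ for all $X\ge0$. Thus $G\ge\Pi$ on $[1,\infty)$, and $c_0>0$.

Also, $c_2=G''(\xi)/2\ge3$ for some $\xi\ge1$, and $c_2+c_1+c_0=0$. For $X\le1$ it follows that $2X\log X\ge2(X-1)\ge c_2X+c_1+c_0$. Combining the two ranges, we get
$$2X\log X\ge c_2X+c_1+\frac{c_0}{\max(1,X)}\qquad(X\ge0).\tag{11}$$

Let $j=p\vee q$ and $g=\sqrt{pq}$. Where $g_i=0$ we have $j_i=0$, and elsewhere we put $X_i=j_i/g_i$. Lemma 3.1 gives $g_i/\max(1,X_i)\ge\min(p_i,q_i)$. By Lemma 2.2, (11) and (10),
$$\begin{aligned}d_1(p,q)\ge\sum_i2g_iX_i\log X_i&\ge c_2+c_1\rho+c_0(1-\tau)\\&=(1-w)\Pi(1)+w\sigma^2\Pi(1/\sigma)=2w\log(1/\sigma).\end{aligned}$$

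To approach this value, let both $p$ and $q$ start with the entry $1-w$, omitted if $w=1$. Continue $p$ with $M$ entries equal to $w/M$. Continue $q$ with $\lfloor M/\sigma^2\rfloor$ entries equal to $w\sigma^2/M$, followed by one entry holding the remaining mass. For large $M$ both vectors are sorted and $q\preceq p$. By (10), their total variation distance and affinity are exactly $\tau$ and $\rho$. Finally, $d_1(p,q)=H(q)-H(p)\to2w\log(1/\sigma)$ as $M\to\infty$. ∎

### 4.3. The effect of the dimension

The pairs constructed above have unbounded length. The next theorem shows that this is unavoidable in Theorem 4.1 for $\alpha=1$, and that the convergence is slow.

**Theorem 4.3 (Second-order term).** *Fix $\tau\in(0,1)$, and let $\lambda=\log\frac{1+\tau}{1-\tau}$. As $n\to\infty$,*
$$\inf\{d_1(p,q):\ p,q\in\mathcal P_n,\ \mathrm{TV}(p,q)=\tau\}=\log\frac1{1-\tau^2}+\frac{\pi^2\tau^2\lambda^2}{1+\tau^2}\cdot\frac{1+o(1)}{\log^2n}.$$

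*Proof.* See Appendix C. ∎

The left side is non-increasing in $n$, so no pair with $\mathrm{TV}=\tau$ attains $B_1(\tau)$. Coming within $\epsilon$ of it requires dimension $\exp\Theta_\tau(\epsilon^{-1/2})$.

The factor $\pi^2$ has a familiar source. The near-optimal ladders have about $(\log n)/\lambda$ entries, and their excess cost is proportional to a discrete Fisher information of the flows. Fisher information on an interval is minimized by a squared sine, as in Bickel's analysis of a bounded normal mean [16]. We use that profile for the upper bound. For the lower bound, we adapt the Riccati substitution from the classical proof of Wirtinger's inequality [17].

## 5. Conclusion

For $\alpha\in[1,\infty)$ and pairs with a common support, the quantity $\Lambda_\alpha$ determines every dimension-free lower bound on $d_\alpha$ in terms of $f$-divergences of the escorts. For $d_1$, the optimal bounds in terms of total variation and Hellinger affinity have closed forms. We have not determined the analogue of Theorem 4.3 for $\alpha>1$, or the exact optimum in a fixed dimension.

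## Appendix A. Proof of Lemma 3.2

Let $R$ be a minimizer, write $s=s(R)$ and $t=t(R)$, and put
$$u=(e^{(1-\alpha)s}P)^{1/\alpha},\qquad v=(e^{(1-\alpha)t}Q)^{1/\alpha},\qquad r=R^{1/\alpha}.$$
The escorts of $u,v,r$ are $P,Q,R$, so the cost is $s+t$. Admissibility says that $r\le h$. The balance equations are trivial for $\alpha=1$. For $\alpha>1$ they follow from (2), since $F(r)=1$, $F(u)=e^{(1-\alpha)s}$ and $F(v)=e^{(1-\alpha)t}$. It remains to prove that $r\ge\ell$, which also shows that $r$ is positive.

*Case $\alpha=1$.* Suppose that $R_x<\min(P_x,Q_x)$. Since $\rho(P,Q)\le1$, some $y$ has $R_y>\sqrt{P_yQ_y}$. Moving a little mass from $y$ to $x$ preserves admissibility and decreases $2\sum R\log(R/\sqrt{PQ})$. This contradicts minimality.

*Case $\alpha>1$.* We claim that $r$ minimizes $\sum_x|z_x|^\alpha$ over $z\in\mathbb R^m$, subject to
$$z\le h,\qquad\langle z,u^{\alpha-1}\rangle\ge F(u),\qquad\langle z,v^{\alpha-1}\rangle\ge F(v).$$
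Taking positive parts preserves feasibility and does not increase the objective, so let $z\ge0$ be feasible. By (2), the vector $R'=z^{(\alpha)}$ satisfies
$$e^{(1-\alpha)s(R')}\ge F(u)/F(z),\qquad e^{(1-\alpha)t(R')}\ge F(v)/F(z).$$
Together with $z\le h$, this makes $R'$ admissible. It also gives $s(R')+t(R')\le s+t+\frac2{\alpha-1}\log F(z)$. The minimality of $R$ forces $F(z)\ge1=F(r)$, proving the claim.

The objective is differentiable and the constraints are affine. Hence there are Lagrange multipliers $\lambda_1,\lambda_2\ge0$ and a vector $\nu\ge0$, vanishing wherever $r_x<h_x$, such that
$$r^{\alpha-1}=\lambda_1u^{\alpha-1}+\lambda_2v^{\alpha-1}-\nu.$$
Taking the inner product with $r$ and using balance, we obtain $1\le\lambda_1F(u)+\lambda_2F(v)\le\lambda_1+\lambda_2$. So $r_x^{\alpha-1}\ge\ell_x^{\alpha-1}$ wherever $r_x<h_x$. Therefore $r\ge\ell$. ∎

## Appendix B. Proof of Lemma 3.4

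*Step 1: A continuous model.* Place consecutive intervals $I_1,\dots,I_N$ of lengths $\mu_1,\dots,\mu_N$ in $[0,\infty)$, starting at $0$. Define functions $f,g,z$ by
$$(f,g,z)=\mu_k^{-1/\alpha}(u_k,v_k,r_k)\quad\text{on }I_k,$$
and by zero elsewhere. By the choice of $\mu$, the value of $\min(f,g)$ on $I_k$ equals the value of $\max(f,g)$ on $I_{k+1}$. Call it $c_k$. It follows that $f,g,z$ are non-increasing. By (L1),
$$\int_{I_k}(z-c_k)=c_k^{1-\alpha}b_k=c_k^{1-\alpha}a_{k+1}=\int_{I_{k+1}}(c_k-z).\tag{12}$$

Let $\bar f,\bar g,\bar z$ be the primitives that vanish at $0$. We claim that, at the right endpoint of $I_k$, the function $\bar z$ equals the primitive of whichever of $f,g$ is larger on $I_k$, and exceeds the other primitive by $\int_{I_k}(z-\min(f,g))$.

This holds for $k=1$ because $a_1=0$. Suppose that it holds for $k$. If $b_k=0$, the three primitives agree at the start of $I_{k+1}$, and $z=\max(f,g)$ on $I_{k+1}$, so the claim follows. If $b_k>0$, then $f$ and $g$ exchange roles by (L2). The primitive that was behind catches up with $\bar z$ exactly, by (12). The other starts level with $\bar z$ and falls behind by the stated amount. This proves the claim.

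Since $b_N=0$, the three functions have the same integral $Z$. Their primitives are affine on each $I_k$, and the concave function $\bar z$ equals $\max(\bar f,\bar g)$ at every endpoint. Hence $\bar z$ is the least concave majorant of $\max(\bar f,\bar g)$.

*Step 2: Rounding.* Put $M_1=K$ and $M_{k+1}=\lceil M_k\mu_{k+1}/\mu_k\rceil$. By induction,
$$K\le M_k/\mu_k\le K+\sum_{i\le k}\mu_i^{-1}.\tag{13}$$
Let $p$ be the normalization of the vector whose $k$-th block consists of $M_k$ entries equal to $M_k^{-1/\alpha}u_k$. Define $q$ in the same way from $v$. Both vectors are sorted, because $M_{k+1}^{-1/\alpha}h_{k+1}\le M_k^{-1/\alpha}\ell_k$. Their escorts split $(u^{(\alpha)},v^{(\alpha)})$ with weights $1/M_k$. The bound on $n$ follows from (13).

*Step 3: The case $\alpha=1$.* Scale the ladder so that $u,v,r$ have sum $1$. Let $j$ have entries $r_k/M_k$ on block $k$; this vector is also sorted. The prefix sums of $p,q,j$ at the block ends equal the values of $\bar f,\bar g,\bar z$ at the endpoints, so $j=p\vee q$. Since $D(j\|p)+D(j\|q)=C(u,v,r)$, we get
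$$\begin{aligned}d_1(p,q)-C(u,v,r)&=\sum_i(j_i-p_i)\log p_i+\sum_i(j_i-q_i)\log q_i\\&=\sum_k\Bigl(b_k\log\frac{\ell_k}{M_k}-a_k\log\frac{h_k}{M_k}\Bigr)=\sum_{k<N}b_k\log\frac{M_{k+1}\mu_k}{M_k\mu_{k+1}}.\end{aligned}$$
By the definition of $M_{k+1}$ and (13), the last logarithm lies in $[0,1/(K\mu_{k+1})]$. Also, $b_k=a_{k+1}\le h_{k+1}\le h_1\mu_{k+1}\le\mu_{k+1}$. The sum therefore lies in $[0,N/K]$.

*Step 4: The case $\alpha>1$.* Let $f_K(y)=Kp_{\lceil Ky\rceil}$, extended by zero, and define $g_K$ and $z_K$ in the same way from $q$ and $p\vee q$. The primitive $\bar z_K$ is the least concave majorant of $\max(\bar f_K,\bar g_K)$.

By (13), $M_k/K\to\mu_k$, so $\bar f_K\to\bar f/Z$ and $\bar g_K\to\bar g/Z$ uniformly. Taking the least concave majorant does not increase uniform distances, so $\bar z_K\to\bar z/Z$ uniformly. By concavity, the derivatives satisfy $z_K\to z/Z$ almost everywhere. The functions $f_K,g_K$, and hence $z_K$ by Lemma 3.1, are uniformly bounded and supported in a fixed bounded interval. Bounded convergence gives
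$$d_\alpha(p,q)=\frac1{\alpha-1}\log\frac{(\int z_K^\alpha)^2}{\int f_K^\alpha\int g_K^\alpha}\ \longrightarrow\ \frac1{\alpha-1}\log\frac{F(r)^2}{F(u)F(v)}=C(u,v,r).\qquad∎$$

## Appendix C. Proof of Theorem 4.3

Implied constants may depend on $\tau$. Both parts use the fact that $r\log(r/u)$ is jointly convex, with second derivative
$$r\,(\dot r/r-\dot u/u)^2\tag{14}$$
in the direction $(\dot r,\dot u)$.

### C.1. Upper bound

For $N\ge2$ and $0\le k\le N$, let $b_k=\frac{2\tau}N\sin^2\frac{\pi k}N$. Put $\kappa=\frac{1-\tau^2}{1+\tau^2}$ and, for $k\in[N]$,
$$e_k=\frac{b_{k-1}+b_k}{2\tau},\qquad\xi_k=\frac{b_k-b_{k-1}}{2e_k}.$$
Then $\sum e_k=1$, $\sum e_k\xi_k=0$ and $|\xi_k|\le\tau$. Define
$$h_k=e_k(1+\kappa\xi_k+\tau),\qquad\ell_k=e_k(1+\kappa\xi_k-\tau),\qquad r_k=e_k(1+\kappa\xi_k+\xi_k).$$
These numbers are positive, since $1-\kappa\tau-\tau=(1-\tau)^2/(1+\tau^2)$.

Let $(u_k,v_k)=(h_k,\ell_k)$ for odd $k$, and $(u_k,v_k)=(\ell_k,h_k)$ for even $k$. Since $h_k-r_k=b_{k-1}$ and $r_k-\ell_k=b_k$, this is a ladder for $\alpha=1$. The vector $r$ has sum $1$, hence so do $u$ and $v$, and $\mathrm{TV}(u,v)=\tau$. The cost is $\sum_ke_k\Gamma(\xi_k)$, where
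$$\Gamma(\xi)=(1+\kappa\xi+\xi)\log\frac{(1+\kappa\xi+\xi)^2}{(1+\kappa\xi)^2-\tau^2}$$
is smooth on $[-\tau,\tau]$. We have $\Gamma(0)=B_1(\tau)$ and, by (14),
$$\Gamma''(0)=\Bigl(1+\kappa-\frac\kappa{1+\tau}\Bigr)^2+\Bigl(1+\kappa-\frac\kappa{1-\tau}\Bigr)^2=\frac2{1+\tau^2}.$$
Moreover,
$$\sum_ke_k\xi_k^2=\frac\tau2\sum_k\frac{(b_k-b_{k-1})^2}{b_k+b_{k-1}}\le\tau\sum_k\bigl(\sqrt{b_k}-\sqrt{b_{k-1}}\bigr)^2=4\tau^2\sin^2\frac\pi{2N}\le\frac{\pi^2\tau^2}{N^2}.$$
With $k'=\min(k,N+1-k)$, we have $e_k=\Theta(k'^2/N^3)$ and $\xi_k=O(1/k')$. Thus $\sum_ke_k|\xi_k|^3=O(N^{-3}\log N)$. By Taylor's theorem and Lemma 3.4 with $K=N^4$, there is a sorted pair with $\mathrm{TV}(p,q)=\tau$ and
$$d_1(p,q)\le B_1(\tau)+\frac{\pi^2\tau^2}{(1+\tau^2)N^2}+O\Bigl(\frac{\log N}{N^3}\Bigr).\tag{15}$$

To bound its length, write $\mu_k=(h_k/h_1)\prod_{i<k}(h_i/\ell_i)$. Here $h_k/h_1=\Theta(k'^2)$ and $0\le\log(h_i/\ell_i)=\lambda+O(1/i')$. Hence $\mu_k^{-1}=O(1)$ and $\log\mu_k\le\lambda N+O(\log N)$. By Lemma 3.4, the length is at most $e^{\lambda N}N^{O(1)}$. Given a large $n$, we may therefore take $N=(1-o(1))(\log n)/\lambda$ and append zeros. Then (15) is the required upper bound.

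### C.2. Lower bound

Let $p,q\in\mathcal P_n$ have $\mathrm{TV}(p,q)=\tau$. Put $j=p\vee q$, $\bar p=(p+q)/2$ and $\delta=1/\log n$. Discard the indices with $\bar p_i=0$, at which $j_i=0$, and let
$$\theta_i=\frac{|p_i-q_i|}{2\bar p_i},\qquad y_i=\frac{j_i}{\bar p_i}-1.$$
By Lemma 3.1, $(\theta_i,y_i)$ lies in $\Omega=[0,1]\times[-1,1]$. Its mean under $\bar p$ is $(\tau,0)$.

*Step 1: A convex remainder.* The function $\varphi(\theta,y)=(1+y)\log\frac{(1+y)^2}{1-\theta^2}$ is convex on $\Omega$, with the usual conventions on the boundary. Let $\tilde\varphi$ be $\varphi$ minus its tangent plane at $(\tau,0)$. By Lemma 2.2,
$$d_1(p,q)\ge\sum_i\bar p_i\,\varphi(\theta_i,y_i)=B_1(\tau)+\sum_i\bar p_i\,\tilde\varphi(\theta_i,y_i).\tag{16}$$
Write $\zeta=\|(\theta-\tau,y)\|_2$. By (14), near $(\tau,0)$ we have $\tilde\varphi=\frac12(U^2+V^2)+O(\zeta^3)$, where
$$U=y-\frac{\theta-\tau}{1+\tau},\qquad V=y+\frac{\theta-\tau}{1-\tau}.$$
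This quadratic form is positive definite. By convexity along rays and the boundedness of $\Omega$, there is $c>0$ with $\tilde\varphi\ge c\zeta^2$ on all of $\Omega$. Since $(1+\tau)U+(1-\tau)V=2y$, the Cauchy–Schwarz inequality also gives
$$\tilde\varphi(\theta,y)\ge\frac{y^2}{1+\tau^2}-O(\zeta^3)\qquad\text{near }(\tau,0).\tag{17}$$

*Step 2: A monotone multiplier.* Fix $\omega\in(0,\pi)$, and choose $\epsilon>0$ with $\omega(1+4\epsilon)<\pi$. Constants may now also depend on $\omega$ and $\epsilon$, but not on $n,p,q$ or $i$. Let $\Psi(x)=\omega\tan(\omega(x-\frac12))$ on $[-2\epsilon,1+2\epsilon]$, extended continuously by constants. It is bounded and non-decreasing, and $\Psi'=\omega^2+\Psi^2$ inside this interval. Put
$$\gamma=\frac{\tau\lambda}{1+\tau^2},\qquad E=\tau\lambda\gamma\omega^2,\qquad\psi(t)=\gamma\delta\,\Psi\bigl(\delta\log(1/t)\bigr),$$
with $\psi(0)$ defined by continuity.

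The function $\psi$ is non-increasing. By (4), both $\sum_i(j_i-p_i)\psi(p_i)$ and $\sum_i(j_i-q_i)\psi(q_i)$ are nonpositive. Adding them to the right side of (16) gives
$$d_1(p,q)-B_1(\tau)\ge\sum_i\bar p_iW_i,\tag{18}$$
where, with $\psi_i^\pm=\psi(\bar p_i(1\pm\theta_i))$,
$$W_i=\tilde\varphi(\theta_i,y_i)+y_i(\psi_i^++\psi_i^-)+\theta_i(\psi_i^--\psi_i^+).$$

*Step 3: A pointwise estimate.* The last term of $W_i$ is nonnegative, so $W_i\ge c\zeta_i^2-C_1\delta\zeta_i$ for a constant $C_1$. In particular, $W_i\ge-O(\delta^2)$ for every $i$. There is also a constant $C_2$ such that $W_i\ge E\delta^2$ whenever $\zeta_i\ge C_2\delta$.

Now suppose that $\zeta_i<C_2\delta$ and $\bar p_i\ge n^{-1-\epsilon}$. Then $x_i=\delta\log(1/\bar p_i)$ lies in $[0,1+\epsilon]$. For large $n$, the points $x_i-\delta\log(1\pm\theta_i)$ lie in $(-2\epsilon,1+2\epsilon)$, so
$$\psi_i^++\psi_i^-=2\gamma\delta\,\Psi(x_i)+O(\delta^2),\qquad\psi_i^--\psi_i^+=\gamma\lambda\delta^2\,\Psi'(x_i)+O(\delta^3).$$
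Using (17) and minimizing over $y_i$, we obtain
$$\begin{aligned}W_i&\ge\frac{y_i^2}{1+\tau^2}+2\gamma\delta\,\Psi(x_i)\,y_i+\tau\lambda\gamma\delta^2\,\Psi'(x_i)-O(\delta^3)\\&\ge\tau\lambda\gamma\delta^2\bigl(\Psi'(x_i)-\Psi(x_i)^2\bigr)-O(\delta^3)=E\delta^2-O(\delta^3).\end{aligned}$$

Thus $W_i\ge E\delta^2-O(\delta^3)$ whenever $\bar p_i\ge n^{-1-\epsilon}$. The remaining indices have total $\bar p$-mass at most $n^{-\epsilon}$, and they satisfy $W_i\ge-O(\delta^2)$. By (18), uniformly over all such pairs $p,q$,
$$d_1(p,q)-B_1(\tau)\ge\Bigl(\frac{\omega^2\tau^2\lambda^2}{1+\tau^2}-o(1)\Bigr)\frac1{\log^2n}.$$
Letting $\omega\uparrow\pi$ completes the proof. ∎
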